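# A Short Analysis of Optimistic Bidding in Stochastic Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who learns the value of an item only by buying it has to overbid in order to keep learning. Achddou, Cappé and Garivier bounded the cost of doing so in second-price auctions for three optimistic algorithms, both on a fixed instance and in the worst case. We prove all of these bounds with one short argument. Each competing price above the value is treated as a suboptimal arm. Chebyshev's inequality bounds the number of rounds in which the bid reaches that price, and the regret bounds follow by integrating over prices. The argument needs no additional assumption and gives smaller leading constants. It also shows that, when the density of the competing bid is bounded from above and below, the worst-case regret is $O(\log^2T)$ for Bernstein-UCBID and is of exact order $T^{1/3}\log^{2/3}T$ for UCBID.

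## 1 Introduction

This work concerns the regret of a bidder who takes part in a sequence of second-price auctions without knowing what the item is worth. If she knew its mean value, she would simply bid it. Since only a won auction reveals a value, a natural substitute is to bid an upper confidence bound. The choice of this bound matters most when the value is small, as it usually is in online advertising. Our aim is to explain this effect with as little machinery as possible.

### 1.1 Model

In round $t=1,\dots,T$, the bidder chooses $B_t\in[0,1]$ on the basis of the past. The item has value $V_t$, and the highest competing bid is $M_t$. She wins when $M_t\le B_t$, in which case she pays $M_t$ and collects and observes $V_t$. The sequences $(V_t)$ and $(M_t)$ are i.i.d., take values in $[0,1]$, and are independent of each other. We write $v$ and $w$ for the mean and the variance of $V_t$, and $F$ for the distribution function of $M_t$.

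### 1.2 Related Works

Weed, Perchet and Rigollet (2016) introduced the UCBID algorithm. They separate underbids from overbids, and sum the widths of the confidence intervals over the won rounds. This approach is also presented in the survey of Nedelec et al. (2022, Section 4.1.1).

The closest work is that of Achddou, Cappé and Garivier (2021a), abbreviated ACG below. They repair a gap in the earlier proof by conditioning on the outcome of the auction, which brings in a factor $1/F(v)$. They also introduce kl-UCBID and Bernstein-UCBID, whose bonuses adapt to the variance. Their main result consists of the instance-dependent bounds for the three algorithms (their Theorems 1–3) and the corresponding worst-case bounds (their Theorem 5). The proof comprises one analysis each for UCBID and Bernstein-UCBID, two for kl-UCBID, two localization arguments, and a further argument for the worst case.

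Later work has turned to other models, including first-price auctions (Achddou et al., 2021b), marginal values of advertisements (Wen et al., 2026) and dynamic values (Heymann and Sakhi, 2026). We know of no other proof of the theorems of ACG.

Several of our ingredients are borrowed.

- Writing the regret as a sum of gaps times counts is the classical method for finitely many arms (Lai and Robbins, 1985; Auer et al., 2002).
- Indexing won rounds by sample size, with the confidence level frozen at the horizon, is done by Weed et al. and by ACG.
- The Bernoulli divergence is handled with a variant of the refined Pinsker inequalities used by ACG.
- Underbids are controlled as in ACG, by the peeling method of Garivier and Cappé (2011), which we reprove, and by the empirical Bernstein inequality of Audibert et al. (2009), which we quote.

### 1.3 Main Contributions

We fix the competing price first and sum over time afterwards. This gives one non-asymptotic inequality, Theorem 1, which holds for all three algorithms and for every $F$. Theorems 1–3 and 5 of ACG then reduce to elementary integrals (Sections 3.2 and 3.3).

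The proof is simpler in three respects.

- The regularity of $F$ is used only in the final integration, so localization and the worst case need no probabilistic argument of their own.
- The three bonuses satisfy the same quadratic inequality, so kl-UCBID needs neither an asymptotic expansion nor a second analysis.
- Overbids are controlled by Chebyshev's inequality alone. It replaces the upper-tail inequalities of Hoeffding, Chernoff, Bennett and Bernstein.

We do not revisit the lower bounds of ACG or their Explore Then Greedy strategies.

## 2 Model and Assumptions

Let $N_t$ be the number of wins in the first $t$ rounds, with $N_0=0$, and let $X_n$ be the value observed at the $n$-th win. Set
$$\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad \bar W_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2 .$$
With the utility $U_t(b)=(V_t-M_t)\mathbf 1\{M_t\le b\}$, the regret is
$$R_T=\max_{b\in[0,1]}\sum_{t=1}^T\mathbb E[U_t(b)]-\sum_{t=1}^T\mathbb E[U_t(B_t)].$$

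We use the two regularity conditions of ACG, each only where stated.

**Assumption 1 (Locally bounded density).** For some $\Delta,\beta>0$, $F$ has a density at most $\beta$ on $[v,v+\Delta]$.

**Assumption 2 (Density bounded from above and below).** $F$ has a density $f$ with $0<\underline\beta\le f\le\beta$ on $[0,1]$.

## 3 UCB-type Algorithms

### 3.1 Specification of the Algorithms

Each algorithm bids $B_t=u_{N_{t-1},t}$, where $u_{0,t}=1$ and, for $n\ge1$,
$$
u_{n,t}=\begin{cases}
\min\Big\{1,\ \bar X_n+\sqrt{\frac{\gamma\log t}{2n}}\Big\}&\text{for UCBID,}\\[6pt]
\max\big\{q\in[\bar X_n,1]:\ n\,\mathrm{kl}(\bar X_n,q)\le\gamma\log t\big\}&\text{for kl-UCBID,}\\[6pt]
\min\Big\{1,\ \bar X_n+\sqrt{\frac{2\bar W_n\log(3t^\gamma)}{n}}+\frac{3\log(3t^\gamma)}{n}\Big\}&\text{for Bernstein-UCBID.}
\end{cases}
$$
Here $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. All three indices are non-decreasing in $t$. As in ACG, we take $\gamma>1$ for the first two algorithms and $\gamma>2$ for the third.

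To treat the algorithms together, set
$$
L=\log(3T^\gamma),\qquad
\sigma^2=\begin{cases}1/4&\text{for UCBID,}\\ v(1-v)&\text{for kl-UCBID,}\\ w&\text{for Bernstein-UCBID.}\end{cases}
$$
Then $1+\log T\le L$. Since $w\le v(1-v)\le1/4$, we also have $w\le\sigma^2\le1/4$.

### 3.2 Upper Bounds on the Regret

Our first result requires no regularity of $F$.

**Theorem 1.** *For each of the three algorithms and every $T\ge1$,*
$$R_T\le C_\gamma+21L\min\Big\{L,\frac1{F(v)}\Big\}+I_T,$$
*where $C_\gamma$ depends only on $\gamma$, $1/0=\infty$, and*
$$I_T=\int_{(v,1]}\min\Big\{T(m-v),\ \frac{13\sigma^2L}{(m-v)F(m)}\Big\}\,dF(m).$$

**Idea of the proof.** Buying at a price $m>v$ loses $m-v$ on average. The index needs roughly $\sigma^2L/(m-v)^2$ observations to fall below $m$. Until it does, each round supplies an observation with probability at least $F(m)$. The price $m$ is therefore acceptable to the bidder for roughly $\sigma^2L/((m-v)^2F(m))$ rounds at most, and never for more than $T$. Multiplying by $m-v$ and integrating gives $I_T$. The complete proof is in Appendices A and B.

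**Theorem 2.** *Under Assumption 1, if $F(v)>0$, each of the three algorithms satisfies*
$$R_T\le\frac{13}{2}\,\gamma\sigma^2\,\frac{\beta}{F(v)}\log^2T+O(\log T).$$

This is proved in Appendix C. Theorems 1, 2 and 3 of ACG are the three cases of this bound with $8$ in place of $13/2$. For kl-UCBID their remainder is $o(\log^2T)$, and their statement has no content when $F(v)=0$. Appendix D covers the more general margin condition considered in their appendix.

### 3.3 Analysis of Worst Case Regrets

We now take the supremum of $R_T$ over all value distributions on $[0,1]$.

**Theorem 3.**

1. *For each of the three algorithms, $\sup R_T=O(\sqrt{T\log T})$, uniformly in $F$.*
2. *Under Assumption 2, $\sup R_T=O(\log^2T)$ for kl-UCBID and for Bernstein-UCBID.*
3. *Under Assumption 2, $\sup R_T=O(T^{1/3}\log^{2/3}T)$ for UCBID.*

This is also proved in Appendix C. It contains Theorem 5 of ACG, as the table shows.

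| Case | ACG, Theorem 5 | Theorem 3 |
|---|---|---|
| Any $F$, all three algorithms | $O(\sqrt T\log T)$ | $O(\sqrt{T\log T})$ |
| Assumption 2, kl-UCBID | $O(\log^2T)$ | $O(\log^2T)$ |
| Assumption 2, Bernstein-UCBID | $O(T^{1/3}\log^2T)$ | $O(\log^2T)$ |
| Assumption 2, UCBID | $O(\sqrt T\log T)$ | $O(T^{1/3}\log^{2/3}T)$ |

The gain in the first row is already implicit in their proof. ACG state that the maximal regret of UCBID keeps the same order under Assumption 2. The last row shows that this can only be read as an upper bound. The polynomial gap between UCBID and the other two algorithms is nevertheless real, as we show in Appendix D.

**Proposition 4.** *Under Assumption 2, if $V_t\equiv0$, the regret of UCBID is $\Omega(T^{1/3}\log^{2/3}T)$.*

## 4 Conclusion

The regret bounds for optimistic bidding all follow from counting the rounds in which the bid reaches a given price. The behavior at small values is governed by the ratio $\sigma^2/F(m)$. Under Assumption 2 this ratio stays bounded for kl-UCBID and Bernstein-UCBID, but not for UCBID. The counting argument relies on the competing bids being i.i.d., and we make no claim about adversarial opponents.

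## References

- J. Achddou, O. Cappé and A. Garivier (2021a). Efficient algorithms for stochastic repeated second-price auctions. *ALT*, PMLR 132:99–150. arXiv:2011.05072.
- J. Achddou, O. Cappé and A. Garivier (2021b). Fast rate learning in stochastic first price bidding. *ACML*, PMLR 157. arXiv:2107.01835.
- J.-Y. Audibert, R. Munos and C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410:1876–1902.
- P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.
- A. Garivier and O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*. arXiv:1102.2490.
- B. Heymann and O. Sakhi (2026). Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133.
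- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6:4–22.
- T. Nedelec, C. Calauzènes, N. El Karoui and V. Perchet (2022). Learning in repeated auctions. *Foundations and Trends in Machine Learning*. arXiv:2011.09365.
- J. Weed, V. Perchet and P. Rigollet (2016). Online learning in repeated auctions. *COLT*. arXiv:1511.05720.
- Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou (2026). The (marginal) value of a search ad: an online causal framework for repeated second-price auctions. arXiv:2605.01756.

# Supplementary Material

**Outline.** Appendix A gives three lemmas on the indices. Appendix B proves Theorem 1, and Appendix C deduces Theorems 2 and 3. Appendix D contains complements on which these proofs do not depend.

**Additional Conventions.** Fix $T$ and let the bidder bid $1$ after round $T$. This leaves $R_T$ unchanged and makes the time $\tau_n$ of the $n$-th win finite for every $n$.

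The observations $X_n=V_{\tau_n}$ are then i.i.d. with the law of $V_1$. Indeed, for any Borel set $A$, the event $\{\tau_n=t,\ (X_1,\dots,X_{n-1})\in A\}$ is determined by $M_1,\dots,M_t$ and $V_1,\dots,V_{t-1}$. It is therefore independent of $V_t$, and summing over $t$ gives the claim.

We will also use that, for every non-increasing function $g\ge0$,
$$\int g(F(m))\,dF(m)\le\int_0^1g(y)\,dy.\tag{1}$$
To see this, represent $M_1$ as the quantile $F^{-1}(\xi)$ of a uniform variable $\xi$, so that $F(M_1)\ge\xi$. In particular, $F(m)>0$ for $dF$-almost every $m$.

## A General Lemmas

### A.1 Underbids

**Lemma 5.** *There is a finite $C_\gamma$, depending only on $\gamma$, such that $\sum_{t=1}^T\mathbb P(B_t<v)\le C_\gamma$.*

*Proof.* If $v\in\{0,1\}$, all observations equal $v$ and no underbid occurs. Assume $0<v<1$. Since $B_1=1$, it suffices to bound
$$p_t=\mathbb P\big(\exists n\in\{1,\dots,t-1\}:\ u_{n,t}<v\big),\qquad t\ge2,$$
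by a summable sequence that depends only on $\gamma$.

*Bernstein-UCBID.* Theorem 1 of Audibert et al. (2009) states that, for i.i.d. variables in $[0,1]$ with mean $v$, for $n\ge1$ and $\ell>0$,
$$\mathbb P\Big(|\bar X_n-v|>\sqrt{2\bar W_n\ell/n}+3\ell/n\Big)\le3e^{-\ell}.$$
Taking $\ell=\log(3t^\gamma)$ and summing over $n$ gives $p_t\le t^{1-\gamma}$, which is summable for $\gamma>2$.

*kl-UCBID.* For $0<z<v$, let
$$\Lambda_n=\prod_{i=1}^n\Big(\frac zv\Big)^{X_i}\Big(\frac{1-z}{1-v}\Big)^{1-X_i}.$$
By the weighted AM–GM inequality, each factor is at most $X_i\frac zv+(1-X_i)\frac{1-z}{1-v}$, which has mean $1$. So $\Lambda_n$ is a non-negative supermartingale, and Ville's maximal inequality gives $\mathbb P(\sup_n\Lambda_n\ge c)\le1/c$. Moreover, $\bar X_n\le z$ implies $\Lambda_n\ge e^{n\,\mathrm{kl}(z,v)}$. Hence, for all $r,\delta>0$,
$$\mathbb P\big(\exists n\ge r:\ \bar X_n<v,\ \mathrm{kl}(\bar X_n,v)>\delta\big)\le e^{-r\delta}.\tag{2}$$
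Indeed, the event is empty unless $\mathrm{kl}(0,v)>\delta$, and in that case we choose $z\in(0,v)$ with $\mathrm{kl}(z,v)=\delta$.

Now $u_{n,t}<v$ implies $\bar X_n<v$ and $n\,\mathrm{kl}(\bar X_n,v)>\gamma\log t$. Put $\rho=\sqrt\gamma>1$, and cover $[1,t)$ by at most $1+\log t/\log\rho$ intervals $[\rho^j,\rho^{j+1})$. On the $j$-th interval, apply (2) with $r=\rho^j$ and $\delta=\gamma\rho^{-j-1}\log t$. This gives $p_t\le(1+\log t/\log\rho)\,t^{-\rho}$, which is summable.

*UCBID.* By Pinsker's inequality $\mathrm{kl}(p,q)\ge2(p-q)^2$, its index is at least that of kl-UCBID on the same sample. The same bound on $p_t$ applies. ∎

### A.2 A Common Bound on the Bonuses

**Lemma 6.** *Let $d_n=u_{n,T}-\bar X_n$. There are i.i.d. centered variables $Y_i\in[-1,1]$, of variance at most $w$, whose averages $\bar Y_n$ satisfy*
$$n\,d_n^2\le2L\,(\sigma^2+\bar Y_n+3d_n)\qquad\text{for all }n\ge1.$$

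*Proof.* Define $S_n$ and $Y_i$ as follows.

| | UCBID | kl-UCBID | Bernstein-UCBID |
|---|---|---|---|
| $S_n$ | $1/4$ | $\bar X_n(1-\bar X_n)$ | $\bar W_n$ |
| $Y_i$ | $0$ | $(1-2v)(X_i-v)$ | $(X_i-v)^2-w$ |

The $Y_i$ have the stated properties, because $|1-2v|\le1$ and $(X_i-v)^4\le(X_i-v)^2$. In the last two cases $S_n=\sigma^2+\bar Y_n-(\bar X_n-v)^2$, so $S_n\le\sigma^2+\bar Y_n$ in all three. It remains to show that $nd_n^2\le2L(S_n+3d_n)$. Since $d_n\ge0$, we may assume $d_n>0$.

For UCBID and Bernstein-UCBID, $d_n\le a+b$ with $a=\sqrt{2S_nL/n}$ and $b=3L/n$. Thus $d_n^2\le ad_n+bd_n\le\frac12(a^2+d_n^2)+bd_n$. This rearranges to $d_n^2\le a^2+2bd_n$, which is the required inequality.

For kl-UCBID, write $p=\bar X_n$. For $p\le y\le p+d_n$ we have $y(1-y)\le(p+d_n)(1-p)\le S_n+d_n$. Therefore
$$\frac Ln\ge\mathrm{kl}(p,p+d_n)=\int_p^{p+d_n}\frac{y-p}{y(1-y)}\,dy\ge\frac{d_n^2}{2(S_n+d_n)}.\qquad∎$$

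### A.3 The Number of High Indices

**Lemma 7.** *For $0<x\le1$,*
$$\sum_{n=0}^{T-1}\mathbb P(u_{n,T}\ge v+x)\le\frac{13\sigma^2L}{x^2}+\frac{21L}{x}.$$

*Proof.* Call $n\ge1$ *atypical* if $\bar X_n-v>x/2$ or $\bar Y_n>x$. By Chebyshev's inequality, this has probability at most $4w/(nx^2)+w/(nx^2)$. Since $w\le\sigma^2$ and $\sum_{n<T}1/n\le L$, the expected number of atypical $n<T$ is at most $5\sigma^2L/x^2$.

If $n\ge1$ is not atypical and $u_{n,T}\ge v+x$, then $d_n\ge x/2$, and Lemma 6 gives
$$n\le\frac{2L(\sigma^2+x)}{d_n^2}+\frac{6L}{d_n}\le\frac{8\sigma^2L}{x^2}+\frac{20L}{x}.$$
The right-hand side therefore bounds the number of such $n$. Finally, $n=0$ contributes at most $1\le L/x$. Adding the three contributions proves the lemma. ∎

## B Proof of Theorem 1

Since $V_t$ is independent of $(B_t,M_t)$, it may be replaced by $v$ in the expected utility. The best fixed bid is then $v$, which earns $\mathbb E(v-M_t)_+$ per round. Hence
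$$R_T=\sum_{t=1}^T\mathbb E\Big[(v-M_t)\mathbf 1\{B_t<M_t\le v\}+(M_t-v)\mathbf 1\{v<M_t\le B_t\}\Big].\tag{3}$$
By Lemma 5, the first terms sum to at most $C_\gamma$. As $M_t$ is independent of $B_t$, we obtain
$$R_T\le C_\gamma+\int_{(v,1]}(m-v)K(m)\,dF(m),\qquad\text{where }K(m)=\sum_{t=1}^T\mathbb P(B_t\ge m).\tag{4}$$

Fix $m\in(v,1]$ with $F(m)>0$, and consider the rounds $t\le T$ in which $M_t\le m\le B_t$. By the same independence, their expected number is $F(m)K(m)$. All of them are won, so they have distinct values of $n=N_{t-1}\in\{0,\dots,T-1\}$. Each of these values satisfies $u_{n,T}\ge u_{n,t}=B_t\ge m$. Lemma 7 now gives
$$F(m)K(m)\le\sum_{n=0}^{T-1}\mathbb P(u_{n,T}\ge m)\le\frac{13\sigma^2L}{(m-v)^2}+\frac{21L}{m-v}.$$

We also have $K(m)\le T$. Using $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for non-negative numbers, and $m-v\le1\le21L$, we get
$$(m-v)K(m)\le\min\Big\{T(m-v),\frac{13\sigma^2L}{(m-v)F(m)}\Big\}+21L\min\Big\{T,\frac1{F(m)}\Big\}.$$

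Insert this into (4). The first term integrates to $I_T$. The integral of $\min\{T,1/F(m)\}$ over $(v,1]$ is at most $1/F(v)$, because $F$ is non-decreasing. By (1), it is also at most $\int_0^1\min\{T,1/y\}\,dy=1+\log T\le L$. ∎

## C Proof of Theorem 2 and Theorem 3

Only $I_T$ remains to be estimated. We write $x=m-v$. Splitting at $x=\Delta/\sqrt T$ shows that, for $a\ge0$ and $\Delta>0$,
$$\int_0^\Delta\min\Big\{Tx,\frac ax\Big\}\,dx\le\frac{\Delta^2+a\log T}{2}.\tag{5}$$

### C.1 Proof of Theorem 2

Let $a=13\sigma^2L/F(v)$. The integrand of $I_T$ is at most $\min\{Tx,a/x\}$. Use the density bound and (5) for $x\le\Delta$, and bound the integrand by $a/\Delta$ for $x>\Delta$. Theorem 1 becomes
$$R_T\le\frac{\beta a}{2}\log T+\frac{\beta\Delta^2}{2}+\frac a\Delta+\frac{21L}{F(v)}+C_\gamma .$$
Since $L=\gamma\log T+\log3$, this is the claimed bound. ∎

### C.2 Proof of Theorem 3

Theorem 1 gives $R_T\le C_\gamma+21L^2+I_T$ on every instance.

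1. A minimum of two non-negative numbers is at most their geometric mean. By (1) and $\sigma\le1/2$,
$$I_T\le\sigma\sqrt{13LT}\int\frac{dF(m)}{\sqrt{F(m)}}\le2\sigma\sqrt{13LT}\le\sqrt{13LT}.$$

2. For these two algorithms $\sigma^2\le v<m$, while $F(m)\ge\underline\beta m$. Thus $\sigma^2/F(m)\le1/\underline\beta$, and (5) with $\Delta=1$ gives
$$I_T\le\frac\beta2\Big(1+\frac{13L\log T}{\underline\beta}\Big).$$

3. Here $\sigma^2=1/4$ and $F(m)\ge\underline\beta x$. With $a=13L/(4\underline\beta)$, splitting at $x=(a/T)^{1/3}$ gives
$$I_T\le\beta\int_0^\infty\min\Big\{Tx,\frac a{x^2}\Big\}\,dx=\frac32\,\beta\,T^{1/3}a^{2/3}.\qquad∎$$

## D Complements

### D.1 Proof of Proposition 4

When $V_t\equiv0$, UCBID satisfies $B_t^2=\min\{1,\gamma\log t/(2N_{t-1})\}$ for $t\ge2$. A win at a price above $x>0$ therefore requires $N_{t-1}\le L/(2x^2)$, so
$$\mathbb E N_T\le\beta Tx+1+\frac{L}{2x^2}.$$
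The choice $x=(L/T)^{1/3}$ gives $\mathbb EN_T=O(T^{2/3}\log^{1/3}T)$.

Let $T\ge4$ and $\ell=\log(T/2)$. For $T/2\le t\le T$ we have $B_t^2\ge\ell/(2N_T+\ell)$. By (3) and Jensen's inequality,
$$R_T=\sum_{t=1}^T\mathbb E\int_0^{B_t}mf(m)\,dm\ge\frac{\underline\beta}{2}\sum_{t=1}^T\mathbb EB_t^2\ge\frac{\underline\beta\,T\ell}{4(2\,\mathbb EN_T+\ell)}=\Omega(T^{1/3}\log^{2/3}T).\qquad∎$$

### D.2 Generalization to a Local Margin Condition

Suppose that $F(v)>0$ and that $F(v+x)-F(v)\le\beta x^\alpha$ for $0\le x\le\Delta$, where $\alpha>0$. Let $a=13\sigma^2L/F(v)$. If $a=0$ then $I_T=0$, so assume $a>0$. The integrand of $I_T$ is at most $\min\{\sqrt{aT},a/x\}$. Integrating over its level sets gives, once $T\ge a/\Delta^2$,
$$I_T\le\int_0^{\sqrt{aT}}\mathbb P\Big(0<M_1-v<\frac as\Big)\,ds\le\frac a\Delta+\beta a^\alpha\int_{a/\Delta}^{\sqrt{aT}}s^{-\alpha}\,ds.$$
By Theorem 1, all three algorithms therefore satisfy
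$$
R_T\le O(\log T)+\begin{cases}
\frac{\beta}{1-\alpha}\,a^{\frac{1+\alpha}2}\,T^{\frac{1-\alpha}2}&\text{if }\alpha<1,\\[4pt]
\frac12\,\beta a\log T&\text{if }\alpha=1,\\[4pt]
0&\text{if }\alpha>1.
\end{cases}
$$

### D.3 A Smaller Constant

The constant $13$ can be lowered by using Bernstein's classical inequality in Lemma 7. For i.i.d. centered variables in $[-1,1]$ of variance at most $w$, it bounds the probability that the $n$-th average exceeds $y>0$ by $\exp(-ny^2/(2w+y))$. These bounds sum over $n\ge1$ to at most $2w/y^2+1/y$.

Replace the threshold $x/2$ in the proof of Lemma 7 by $\varepsilon x$, with $0<\varepsilon\le1/2$. The lower bound on $d_n$ becomes $(1-\varepsilon)x$, and the same three contributions add up to at most
$$\Big(\frac{2L}{(1-\varepsilon)^2}+\frac2{\varepsilon^2}+2\Big)\frac{\sigma^2}{x^2}+\frac{21L+1+1/\varepsilon}{x}.$$
For $L\ge8$, take $\varepsilon=L^{-1/3}$. The constants $13$ and $21$ may then be replaced throughout by $2+o(1)$ and $22$. In particular, the factor $13/2$ in Theorem 2 becomes $1+o(1)$, compared with $8$ in ACG.
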